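\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Pol}{\mathcal{P}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Degenerate Damping and Single-Well Tests\\ for Optimization Fabrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization fabric is a second-order system that comes to rest at a critical point of the potential used to force it. The existing characterization of fabrics takes convergence as one of its conditions, and the usual sufficient conditions require damping in every direction. We give a pointwise criterion instead. Consider a system on a connected open subset of $\R^n$, $n\ge2$, that has a positive definite metric, is analytic in position, speed and direction, and is linearly damped in at least one direction at one point. We prove that it optimizes almost every potential, along all trajectories that stay in a compact subset of the domain, if and only if it is passive. For a geometric fabric with a positive definite metric, a damper on one joint is therefore enough for almost every potential. If the system is unbiased but not passive, an open set of polynomial potentials with a single critical point produces periodic orbits. These orbits are attracting if the linear damping is positive definite at one state. Neither implication adds mass or damping to the system. We also show that the dimension restriction and the word ``almost'' cannot be removed.
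\end{abstract}

\section{Introduction}

Optimization fabrics, introduced by Ratliff, Van Wyk, Xie, Li and Rana \cite{fabrics}, separate a robot's nominal behavior from its task. The behavior is an equation $M(x,\dot x)\ddot x+f(x,\dot x)=0$, called a \emph{spec}. The task is a potential $\psi$, whose negative gradient is applied as a force. The spec is a \emph{rough fabric} if the forced motion converges to a stationary point of $\psi$ with no further damping. One behavior can then be reused for many tasks.

The general fabrics theorem of \cite{fabrics} states that a boundary conforming spec is a rough fabric exactly when it is unbiased and its forced motions converge. As the authors point out, this is not a direct characterization, since convergence still has to be established. They go on to treat energy conserving specs with a positive definite damper.

This paper replaces the convergence condition by one identity and one inequality. The metric of any spec determines an energy $H(x,v)$, and we call the spec \emph{passive} if
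\begin{equation}\label{eq:passive}
Mv=\partial_vH\qquad\text{and}\qquad v\cdot f\ \ge\ v\cdot\partial_xH .
\end{equation}
Theorem~\ref{thm:main} concerns analytic specs in dimension $n\ge2$ with a positive definite metric and some linear damping at some point. Such a spec optimizes almost every potential if and only if \eqref{eq:passive} holds.

Sufficiency does not need definite damping. Any analytic dissipation that is not identically zero will do, however low its rank. Necessity does not need potentials with competing minima. For an unbiased spec, a violation of \eqref{eq:passive} anywhere in state space yields a persistent periodic orbit in a polynomial potential whose only critical point is the goal.

Some exceptional potentials are unavoidable. We show that for $n\ge2$ no spec in our regularity class converges under every smooth potential, so the convergence condition of \cite{fabrics}, read as a condition on all smooth potentials, is never met in this class.

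Our results concern the interior of the domain. For a passive spec they cover every trajectory when the potential has compact sublevel sets, as coercive and barrier potentials do. We do not treat limits on the boundary or metrics that jump at nonzero velocities. As in the definition of a fabric in \cite{fabrics}, the limits are stationary points and need not be minima.

\subsection{Related work: Sufficient conditions and converses}

Van Wyk et al.\ \cite[Thm.~IV.4]{geometric} give a convergence theorem for constrained geometric fabrics with positive definite damping, and Spahn et al.\ \cite{spahn} extend fabrics to moving references. Ratliff and Van Wyk \cite[Thm.~IV.1]{medium} allow general positive definite metrics with suitably chosen damping. These are sufficient conditions. Our results show that when the identity in \eqref{eq:passive} fails, no damper fixed in advance serves all single-well potentials.

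Conditions \eqref{eq:passive} are the passivity conditions of Willems \cite{willems} and Hill and Moylan \cite{hill} for force input and velocity output. Shi and Manchester \cite{shi} give related sufficient conditions for stability under potential shaping. The idea that stable interaction requires passivity goes back to Colgate and Hogan \cite{colgate} for linear systems. Stramigioli \cite{stramigioli} constructs a passive environment that draws arbitrarily much energy from a nonpassive nonlinear system. Khong and van der Schaft \cite{khong} prove converse theorems for a class of linear input-output maps tested against all passive systems. The environments in these works may have their own dynamics. Ours is a static potential with one well.

We borrow several techniques. ``Almost every'' is meant in the sense of prevalence \cite{hunt}. Sufficiency combines LaSalle's invariance argument \cite{khalil} with jet transversality, in the spirit of the generic form of Saari's conjecture proved by Schmah and Stoica \cite{schmah}. The single well is obtained by one step of Gromov's convex integration \cite{gromov}. The nonconvergent example adapts the spiral examples known for gradient flows \cite{palis} and damped second-order equations \cite{jendoubi}.

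\section{Specs and their energy}

Throughout, $\X\subset\R^n$ is open and connected, and $n\ge2$ unless stated otherwise. Write $v=ru$ with $r=|v|$. A function of $(x,v)$, $v\ne0$, is \emph{polar smooth} if, as a function of $(x,r,u)$, it extends smoothly to $\X\times[0,\infty)\times S^{n-1}$. This includes smooth functions, Finsler energy tensors and geometry generators.

\begin{definition}[Spec]
A \emph{spec} is a polar smooth pair $\Sp=(M,f)$ such that $f$ extends continuously to $v=0$, and $M$ is symmetric and uniformly positive definite over each compact subset of $\X$. It is \emph{analytic} if the polar extensions are real analytic, and \emph{unbiased} if $f(x,0)=0$ for all $x$.
\end{definition}

For a smooth potential $\psi$, a \emph{trajectory} is a curve in $\X$ with locally Lipschitz velocity that satisfies
\begin{equation}\label{eq:forced}
M(x,\dot x)\ddot x+f(x,\dot x)+\nabla\psi(x)=0
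\end{equation}
almost everywhere. We set $M(x,0)=I$. This choice is immaterial, because $\ddot x=0$ almost everywhere on $\{\dot x=0\}$.

Filippov solutions \cite{filippov} exist from every state and continue while the state stays in a compact set. They are trajectories: by positive definiteness, the convexified acceleration at $v=0$ contains zero only if $f+\nabla\psi=0$. We do not need uniqueness at $v=0$.

\begin{definition}[Passivity]
The \emph{energy}, \emph{metric defect} and \emph{dissipation} of a spec are
\begin{gather*}
H(x,v)=\int_0^1 t\,v^TM(x,tv)v\,dt,\\
N=Mv-\partial_vH,\qquad D=v\cdot(f-\partial_xH).
\end{gather*}
The spec is \emph{passive} if $N=0$ and $D\ge0$ everywhere.
\end{definition}

The quotient $(f(x,ru)-f(x,0))/r$ is polar smooth, and $\partial_v=u\,\partial_r+r^{-1}\nabla_u$. Hence $\partial_vf$ is polar smooth. Let $A(x,u)$ be its value at $r=0$.

\begin{definition}[Damping]
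A spec is \emph{damped somewhere} if $u^TA(x,u)u>0$ for some $(x,u)$. It is \emph{fully damped somewhere} if $A+A^T$ is positive definite at some $(x,u)$.
\end{definition}

If $f=B(x)v+O(|v|^2)$, then $A=B(x)$.

\begin{lemma}[Power balance]\label{lem:power}
The functions $H/r^2$ and $N/r$ are polar smooth, and $N\cdot v=0$. Along a curve with locally Lipschitz velocity $v$ and acceleration $a$, almost everywhere,
\begin{equation}\label{eq:power}
v\cdot(Ma+f)=\dot H+N\cdot a+D .
\end{equation}
Moreover,
\begin{equation}\label{eq:expand}
D(x,ru)=r\,u\cdot f(x,0)+r^2u^TAu+O(r^3).
\end{equation}
In particular, passive specs are unbiased.
\end{lemma}
\begin{proof}
Polar smoothness follows from the integral defining $H$ and the formula for $\partial_v$. It makes $H$ continuously differentiable across $v=0$. Since $H(x,ru)=\int_0^r t\,u^TM(x,tu)u\,dt$, we have $v\cdot\partial_vH=v^TMv$, so $N\cdot v=0$. Equation~\eqref{eq:power} is the chain rule, and \eqref{eq:expand} holds because $v\cdot\partial_xH=O(r^3)$. If $D\ge0$, then $u\cdot f(x,0)\ge0$ for all $u$, so $f(x,0)=0$.
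\end{proof}

\section{Optimization fabrics}

\subsection{Passive specs and rough fabrics}

Let $\Pol_d$ be the space of polynomials on $\R^n$ of degree at most $d$, with Lebesgue measure.

\begin{definition}[Optimizing]
A trajectory is \emph{confined} if it is defined on $[0,\infty)$ and stays in a compact subset of $\X$. A spec \emph{optimizes} $\psi$ if every confined trajectory converges to a critical point of $\psi$ with $\dot x\to0$. It \emph{optimizes almost every potential} if, for each smooth $\psi$ and each $d\ge2n+2$, it optimizes $\psi+p$ for almost every $p\in\Pol_d$.
\end{definition}

\begin{definition}[Single well]
A polynomial is a \emph{single well} if it tends to $+\infty$ at infinity and has exactly one critical point in $\R^n$, a nondegenerate minimum lying in $\X$.
\end{definition}

We say that $D$ has \emph{finite order} if its Taylor series is nonzero at every state with $v\ne0$.

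\begin{theorem}[Rough fabrics]\label{thm:main}
Let $n\ge2$ and let $\Sp$ be a spec that is damped somewhere. Suppose that $\Sp$ is analytic or, more generally, that $D$ has finite order. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Sp$ is passive.
\item[(b)] $\Sp$ optimizes almost every potential.
\item[(c)] For each $d\ge2n+2$, $\Sp$ optimizes almost every single well in $\Pol_d$.
\end{enumerate}
The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) need neither analyticity nor finite order.
\end{theorem}
\begin{proof}
By \eqref{eq:expand}, $D$ is not identically zero. If $\Sp$ is analytic, then $D$ is analytic on the connected set $\X\times(\R^n\setminus\{0\})$, so it has finite order. Thus (a) implies (b) by Proposition~\ref{prop:sufficient} below. Taking $\psi=0$ shows that (b) implies (c).

Suppose that $\Sp$ is not passive. If it is unbiased, Proposition~\ref{prop:cycle} gives a nonempty open set of single wells that it does not optimize. Otherwise $f(x_0,0)\ne0$ for some $x_0$. Put $d=2n+2$ and
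\[
\psi=K|x-x_0|^2+|x-x_0|^d-f(x_0,0)\cdot x .
\]
For large $K$ this is a single well, and $x_0$ is a nondegenerate zero of $f(\cdot,0)+\nabla\psi$ with $\nabla\psi(x_0)\neq0$. Every nearby element of $\Pol_d$ is then a single well with a constant trajectory at a noncritical point. In both cases (c) fails.
\end{proof}

For a passive spec, \eqref{eq:forced} and \eqref{eq:power} give
\begin{equation}\label{eq:decay}
\tfrac{d}{dt}(H+\psi)=-D\le0 .
\end{equation}
Also $H\ge c|v|^2$ over each compact set. So if $\psi$ has compact sublevel sets, every trajectory extends to a confined one, and optimizing $\psi$ means convergence from every initial state.

\subsection{Convergence under degenerate damping}

Call a piece of trajectory \emph{lossless} if it has positive duration and satisfies $v\ne0$ and $D=0$ throughout.

\begin{lemma}\label{lem:lasalle}
Let $\Sp$ be passive. If the critical points of $\psi$ are isolated and \eqref{eq:forced} has no lossless piece, then $\Sp$ optimizes $\psi$.
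\end{lemma}
\begin{proof}
On a confined trajectory, \eqref{eq:decay} shows that $v$ is bounded and $\int_0^\infty D\,dt<\infty$. Let $(x_*,v_*)$ be the limit of the states at some times $t_j\to\infty$. If $v_*\ne0$, the equation is smooth near this state. The trajectories restarted at $t_j$ then converge on a short interval to the trajectory through $(x_*,v_*)$, which must be lossless. Hence $v(t)\to0$.

It follows that $x\to x_*$ and $f\to0$ uniformly on the intervals $[t_j,t_j+1]$. With $g_*=\nabla\psi(x_*)$, on these intervals
\[
g_*\cdot\dot v=-g_*^TM^{-1}g_*+o(1)\le-c|g_*|^2+o(1).
\]
Integrating gives $g_*=0$. The limit set of $x(t)$ is connected and consists of critical points, so it is a single point.
\end{proof}

\begin{proposition}[Degenerate damping]\label{prop:sufficient}
A passive spec whose dissipation has finite order optimizes almost every potential.
\end{proposition}
\begin{proof}
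Fix $\psi$ and $d\ge2n+2$. By Sard's theorem, applied to the linear coefficients, $\psi+p$ has only nondegenerate critical points for almost every $p\in\Pol_d$. By Lemma~\ref{lem:lasalle}, it remains to exclude lossless pieces.

Let $F$ be $D$ or one of its countably many partial derivatives. For $v_0\ne0$, let $x(t)$ be the trajectory of $\psi+p$ from $(x_0,v_0)$, and define the smooth map
\[
G_F(x_0,v_0,p)=\Big(\tfrac{d^j}{dt^j}F(x,\dot x)\big|_{t=0}\Big)_{j=2}^{2n+2}\in\R^{2n+1}.
\]
The set where $G_F=0$ and $\partial_pG_F$ is onto is a manifold of dimension $\dim\Pol_d-1$. Its projection to $\Pol_d$ is a null set. We show that every $p$ with a lossless piece lies in one of these projections.

Choose a point of the piece at which the order of vanishing of $D$ is smallest, say $m\ge1$. Some derivative $F$ of order $m-1$ has $\nabla F\neq0$ there, and $F=0$ on the whole piece. Shorten the piece so that $\nabla F\ne0$ on it. We can then choose $(x_0,v_0)$ inside the piece so that either
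\begin{enumerate}
\item[(i)] $\partial_vF(x_0,v_0)\ne0$, or
\item[(ii)] $\partial_vF=0$ along the piece and $\partial_xF(x_0,v_0)\ne0$.
\end{enumerate}
In both cases $G_F(x_0,v_0,p)=0$.

Vary $p$ in the direction $q(x-x_0)$, where $q$ is homogeneous of degree $i\in\{1,\dots,2n+2\}$. Along the trajectory, the gradient of this variation is $t^{i-1}\nabla q(v_0)+O(t^i)$. Since $v_0\ne0$, the vector $\nabla q(v_0)$ can be prescribed freely. The variation $\xi$ of the trajectory has $\xi(0)=\dot\xi(0)=0$, so
\[
\xi(t)=t^{i+1}e+O(t^{i+2}),
\]
where $e$ is any vector we choose. The variation of $F(x,\dot x)$ is $\partial_xF\cdot\xi+\partial_vF\cdot\dot\xi$. It can be given exact order $i$ in $t$ in case (i), and exact order $i+1$ in case (ii). Every order from $2$ to $2n+2$ occurs in either case. Thus $\partial_pG_F$ contains an invertible triangular block and is onto.
\end{proof}

\subsection{Periodic orbits in a single well}

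A periodic orbit with $v\neq0$ is \emph{nondegenerate} if its linearized return map does not have the eigenvalue $1$. We call it \emph{attracting} if all eigenvalues have modulus less than $1$. It then attracts an open set of initial states. By the implicit function theorem, orbits of either kind persist under $C^2$-small changes of the potential near the orbit.

\begin{proposition}[Single-well test]\label{prop:cycle}
Let $n\ge2$, and let $\Sp$ be unbiased, damped somewhere and not passive. For every sufficiently large even $d$, there is a nonempty open subset of $\Pol_d$ consisting of single wells for which \eqref{eq:forced} has a nondegenerate periodic orbit. If $\Sp$ is fully damped somewhere, the orbit can be chosen attracting.
\end{proposition}
\begin{proof}
Combine Lemmas~\ref{lem:motion}, \ref{lem:orbit} and~\ref{lem:well} in Appendix~\ref{app:cycle}.
\end{proof}

The construction chooses the motion first and the potential afterwards. The motion follows a closed curve, gains energy where passivity fails, and does zero net work. It crosses one damped arc very slowly, which controls the return map. A small oscillation of the curve then allows the required force to be extended to a potential with one critical point.

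The same propositions settle the frictionless case of \cite{fabrics}, where a definite damper is added. Analyticity is not needed here.

\begin{corollary}[Frictionless fabrics]
For $n\ge2$, a spec $(M,f)$ is passive if and only if, for every smooth positive definite $B(x,v)$, the spec $(M,f+Bv)$ optimizes every smooth potential with isolated critical points.
\end{corollary}
\begin{proof}
The damper leaves $H$ and $N$ unchanged and adds $v^TBv$ to $D$. If the spec is passive, Lemma~\ref{lem:lasalle} applies. Otherwise passivity fails at some $(x_0,v_0)$ with $v_0\ne0$. Take $B=b(v)I$ with $b>0$, $b(0)$ large and $b(v_0)$ small. The damped spec is fully damped somewhere and still not passive, so it violates (c) of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Limits of the hypotheses}

\begin{proposition}[Exceptional potentials]\label{prop:spiral}
For $n\ge2$, every spec fails to optimize some smooth compactly supported potential.
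\end{proposition}
\begin{proof}
See Appendix~\ref{app:spiral}.
\end{proof}

\begin{remark}
Passivity is not necessary when $n=1$. The analytic spec $M=1$, $f=v+v^2\cos x$ has $D=v^2+v^3\cos x$, which changes sign. Put $m=e^{2\sin x}$ and $V'=m\psi'$. Then $\frac{d}{dt}(\frac12mv^2+V)=-mv^2$. The proof of Lemma~\ref{lem:lasalle} shows that every potential with isolated critical points is optimized.
\end{remark}

\begin{remark}
Finite order cannot be dropped from (a)$\Rightarrow$(b). On $\R^2$ let $M=I$ and $f=b(v)v$, with $b\ge0$ smooth, $b(0)>0$, and $b=0$ for $|v|\ge1$. A fast circular orbit of $\psi=|x|^4$ is undamped. Its return map within its energy level has eigenvalues $e^{\pm2\pi i\sqrt6}\ne1$, so all nearby potentials also have an undamped periodic orbit.
\end{remark}

\section{Geometric fabrics}

Geometric designs pair a metric $M$ of degree $0$ in velocity with a generator $h$ of degree $2$, both positively homogeneous and smooth for $v\ne0$. Then $H=\frac12v^TMv$, and the criterion does not depend on the damper.

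\begin{corollary}[Geometric specs]\label{cor:geometric}
Let $n\ge2$, let $M$ and $h$ be as above with $M$ symmetric positive definite, and let $B(x)$ be analytic, positive semidefinite and not identically zero. The spec $(M,Mh+Bv)$ optimizes almost every potential if and only if, for all $v\neq0$ and all $i$,
\begin{equation}\label{eq:geometric}
v^T\frac{\partial M}{\partial v_i}v=0\quad\text{and}\quad v^TMh\ge v\cdot\partial_xH .
\end{equation}
\end{corollary}
\begin{proof}
We have $N_i=-\frac12v^T(\partial M/\partial v_i)v$ and $D=D_3+v^TBv$, where $D_3=v^TMh-v\cdot\partial_xH$ has degree $3$. Scaling $v$ shows that $D\ge0$ everywhere exactly when $D_3\ge0$ everywhere. So \eqref{eq:geometric} is passivity. When it holds, $D\ge v^TBv\ge0$, and $D$ has finite order because $v^TBv$ does. The spec is damped somewhere since $A=B$. Now apply Theorem~\ref{thm:main}.
\end{proof}

If $M$ is the tensor of a Finsler energy, then $H$ is that energy and the identity in \eqref{eq:geometric} holds. Energization in the sense of \cite{fabrics} makes the inequality an equality. Hence every geometric fabric with a positive definite energy tensor optimizes almost every potential under the single-joint damper $B=\beta e_1e_1^T$, for any $\beta>0$.

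\section{Demonstration with planar examples}

Take $\X=\R^2$, let $u_\perp$ be $u$ rotated by a right angle counterclockwise, and let $\beta>0$.

\emph{A fabric outside the Lagrangian class.} Let $M=I+u_\perp u_\perp^T$ and $f=\beta v_1e_1$. This metric resists turning more than it resists changes of speed. Since $Mv=v$, we have $H=\frac12|v|^2$, and Corollary~\ref{cor:geometric} shows that almost every potential is optimized. Yet $M$ is not the tensor of any Finsler energy, since that energy would be $H$.

\emph{Direction-dependent weights.} For $M=m(x,u)I$, the identity in \eqref{eq:geometric} holds only if $m$ is independent of $u$. No choice of $h$ or $B$ in Corollary~\ref{cor:geometric} compensates for a direction-dependent scalar weight.

\emph{An explicit periodic orbit.} For $0<\lambda<1$, let
\[
M=I-\lambda(uu_\perp^T+u_\perp u^T),\qquad f=\beta v,
\]
and $\psi=\frac12|x|^2+\frac14|x|^4$. Here $N=-\lambda ru_\perp\neq0$. On a circle of radius $R$ about the origin with angular velocity $\omega>0$, the left side of \eqref{eq:forced} is
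\[
\omega R(\beta-\lambda\omega)u+R(\omega^2-1-R^2)u_\perp .
\]
It vanishes for $\omega=\beta/\lambda$ and $R^2=\omega^2-1$. This one potential therefore has a periodic orbit for every damping coefficient $\beta>\lambda$.

\section{Conclusions}

For analytic specs in dimension at least two that are damped somewhere, passivity is equivalent to optimizing almost every potential along confined trajectories. It can be checked pointwise from $M$ and $f$, it does not require definite damping, and its failure is detected by single-well polynomials. We have not characterized the specs that optimize all convex potentials, the rough fabrics with no linear damping anywhere, or convergence to constrained stationary points on the boundary.

\begin{thebibliography}{99}
\bibitem{fabrics} N.~D. Ratliff, K.~Van Wyk, M.~Xie, A.~Li, and M.~A. Rana. Optimization fabrics for behavioral design. arXiv:2010.15676, 2020.
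\bibitem{geometric} K.~Van Wyk et al. Geometric fabrics: Generalizing classical mechanics to capture the physics of behavior. arXiv:2109.10443, 2021.
\bibitem{spahn} M.~Spahn, M.~Wisse, and J.~Alonso-Mora. Dynamic optimization fabrics for motion generation. arXiv:2205.08454, 2022.
\bibitem{medium} N.~Ratliff and K.~Van Wyk. Fabrics: A foundationally stable medium for encoding prior experience. arXiv:2309.07368, 2023.
\bibitem{willems} J.~C. Willems. Dissipative dynamical systems, part I: General theory. \emph{Arch. Rational Mech. Anal.}, 45, 1972.
\bibitem{hill} D.~Hill and P.~Moylan. The stability of nonlinear dissipative systems. \emph{IEEE Trans. Automat. Control}, 21, 1976.
\bibitem{shi} K.~Shi and I.~R. Manchester. Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping. arXiv:2605.06097, 2026.
\bibitem{colgate} J.~E. Colgate and N.~Hogan. Robust control of dynamically interacting systems. \emph{Int. J. Control}, 48:65--88, 1988.
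\bibitem{stramigioli} S.~Stramigioli. Energy-aware robotics. In \emph{Mathematical Control Theory I}, pages 37--50. Springer, 2015.
\bibitem{khong} S.~Z. Khong and A.~van der Schaft. The converse of the passivity and small-gain theorems for input-output maps. arXiv:1707.00148, 2017.
\bibitem{hunt} B.~R. Hunt, T.~Sauer, and J.~A. Yorke. Prevalence: A translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 27, 1992.
\bibitem{khalil} H.~K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, 2002.
\bibitem{schmah} T.~Schmah and C.~Stoica. Saari's conjecture is true for generic vector fields. \emph{Trans. Amer. Math. Soc.}, 359, 2007.
\bibitem{gromov} M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.
\bibitem{palis} J.~Palis and W.~de Melo. \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.
\bibitem{jendoubi} M.~A. Jendoubi and P.~Pol\'a\v{c}ik. Non-stabilizing solutions of semilinear hyperbolic and elliptic equations with damping. \emph{Proc. Roy. Soc. Edinburgh A}, 133, 2003.
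\bibitem{filippov} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\end{thebibliography}

\appendices

\section{Lemmas and proofs for the single-well test}\label{app:cycle}

In this appendix $\Sp$ is unbiased, damped somewhere and not passive. Translate coordinates so that $0\in\X$.

Let $\Gamma(s)$ be a smooth embedded closed curve in $\X$, parametrized by arclength, with tangent $\tau$ and curvature vector $\kappa=\tau'$. Motion along $\Gamma$ with speed $\rho(s)$ has
\[
v=\rho\tau,\qquad a=\rho\rho'\tau+\rho^2\kappa .
\]
It solves \eqref{eq:forced} exactly when $\nabla\psi(\Gamma(s))$ equals
\[
g(s):=-(Ma+f).
\]
Define the work density and the total work by
\begin{align*}
w(s,r)&=D(\Gamma,r\tau)/r+r\,N(\Gamma,r\tau)\cdot\kappa,\\
W(\rho)&=\oint w(s,\rho(s))\,ds .
\end{align*}
By Lemma~\ref{lem:power}, $w$ is smooth for $r\ge0$, with $w(s,0)=0$ and $\partial_rw(s,0)=\tau^TA\tau$, where $A=A(\Gamma,\tau)$. Dividing \eqref{eq:power} by $\rho$ and using $N\cdot\tau=0$ gives
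\begin{equation}\label{eq:tangent}
-g\cdot\tau=\tfrac{d}{ds}H(\Gamma,\rho\tau)+w(s,\rho).
\end{equation}
In particular, $\oint g\cdot\tau\,ds=-W(\rho)$.

\begin{lemma}[A closed motion]\label{lem:motion}
There are a diffeomorphism $\Phi$ of $\R^n$ with compact support in $\X$, a curve $\Gamma$ as above, a closed arc $J$ of positive length, and smooth speeds $\rho_\sigma>0$ for all small $\sigma>0$, with the following properties.
\begin{enumerate}
\item The radial projection of $\Phi^{-1}\circ\Gamma$ to $S^{n-1}$ is an embedding.
\item On $J$ we have $\tau^TA\tau>0$. If $\Sp$ is fully damped somewhere, $A+A^T$ is positive definite on $J$.
\item $\rho_\sigma=\sigma$ on $J$, and $\rho_\sigma\ge\sigma+\varphi_*$ for a fixed continuous function $\varphi_*$ that is positive off $J$. Each $C^j$ norm of $\rho_\sigma$ is bounded uniformly in $\sigma$.
\item $W(\rho_\sigma)=0$.
\item $g\cdot\nu>0$ wherever $g\cdot\tau=0$. Here $\nu$ is the image under $\Phi$ of the radial vector field $x\mapsto x$.
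\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the curve.} There are $x_0$, $v_0=r_0\tau_0\neq0$ and $\kappa_0\perp\tau_0$ with
\[
D(x_0,v_0)/r_0+r_0N(x_0,v_0)\cdot\kappa_0<0 .
\]
Indeed, if $N\ne0$ somewhere, take $\kappa_0$ to be a large multiple of $-N$. Otherwise take a state with $D<0$. Let $(x_1,u_1)$ be a state at which $\Sp$ is damped, fully if possible. By continuity we may assume $x_0\ne x_1$.

Let $\Gamma$ be the image of a small round circle centered at $0$ under a diffeomorphism $\Phi$ compactly supported in $\X$. We can arrange that $\Gamma$ passes through $x_0$ with tangent $\tau_0$ and curvature $\kappa_0$, and through $x_1$ with tangent $u_1$. This uses two standard facts: for $n\ge2$ such diffeomorphisms act transitively on pairs of distinct points of $\X$, and any orientation-preserving $2$-jet fixing a point is realized by a diffeomorphism supported near that point. Choose a short closed arc $J$ around $x_1$ that misses $x_0$ and satisfies (2). The vectors $\tau$ and $\nu$ are linearly independent along $\Gamma$.

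\emph{Step 2: zero work.} Call a smooth function $\varphi\ge0$ \emph{admissible} if it vanishes exactly on $J$. The density $w$ is negative at $x_0$ for $r=r_0$, and positive just outside $J$ for small $r>0$. Since $w(s,0)=0$, concentrating the speed near one or the other of these places gives admissible functions with negative and with positive total work. Some convex combination $\varphi$ of the two has $W(\varphi)=0$.

Write $g\cdot\tau=-\rho b$, where
\[
b=\rho'\,\tau^TM\tau+\rho\,\tau^TM\kappa+\tau\cdot f/\rho
\]
is smooth in $(s,\rho,\rho')$ up to $\rho=0$. For $\rho=\varphi$, both $b$ and $\partial_rw$ equal $\tau^TA\tau$ on $J$. So both are positive on a closed arc $J'$ containing $J$ in its interior. Choose a nonzero smooth $\omega\ge0$ supported in $\operatorname{int}J'\setminus J$. For a small $\theta_0>0$, the functions $\varphi+\theta\omega$ with $|\theta|\le\theta_0$ are admissible and have $b>0$ on $J'$, and
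\begin{equation}\label{eq:signs}
W(\varphi-\theta_0\omega)<0<W(\varphi+\theta_0\omega).
\end{equation}

\emph{Step 3: a small oscillation.} Let $\gamma(t)$, $t\in[0,T]$, traverse the arc complementary to $J'$ at speed $\varphi$. The function $\beta=g\cdot\tau$ is nonzero at both ends. Choose a smooth $\chi$, compactly supported in $(0,T)$, that equals $1$ at the zeros of $\beta$. Then choose $K$ so large that
\[
g\cdot\nu+K(\beta^2+\chi^2/2)>0\quad\text{on }[0,T].
\]
Define $q_1(t),q_2(t)$ in the span of $\tau$ and $\nu$ by
\begin{align*}
q_1\cdot\tau&=\chi,& q_1\cdot\nu&=-2K\beta\chi,\\
q_2\cdot\tau&=0,& q_2\cdot\nu&=-K\chi^2/2 .
\end{align*}
With $M$ evaluated along $\gamma$, put
\[
\gamma_\delta=\gamma+\delta^2M^{-1}\big(q_1\cos\tfrac t\delta+\tfrac14q_2\cos\tfrac{2t}\delta\big).
\]
This motion agrees with $\gamma$ near its ends and is $O(\delta)$-close to it in $C^1$. The gradient it requires is
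\[
g_\delta=g+q_1\cos\tfrac t\delta+q_2\cos\tfrac{2t}\delta+O(\delta).
\]
Evaluating $\tau$ and $\nu$ on $\gamma_\delta$ changes them by $O(\delta)$. The oscillating terms cancel in the combination
\begin{multline}\label{eq:parabola}
g_\delta\cdot\nu+K(g_\delta\cdot\tau)^2\\
=g\cdot\nu+K(\beta^2+\chi^2/2)+O(\delta)>0 .
\end{multline}
Also $\int g_\delta\cdot\dot\gamma_\delta\,dt\to\int g\cdot\dot\gamma\,dt$ by the Riemann--Lebesgue lemma. By \eqref{eq:tangent}, the work on this arc therefore converges to its original value.

Fix a small $\delta$, and replace the arc and its speed by those of $\gamma_\delta$. Keep the names $\Gamma$ and $\varphi$. Inequalities \eqref{eq:signs} persist, and nothing has changed on $J'$. Property (1) held before the change and is open in the $C^1$ topology.

\emph{Step 4: positive speed.} By \eqref{eq:signs} and continuity, for each small $\sigma>0$ there is $\theta\in[-\theta_0,\theta_0]$ such that $\rho_\sigma=\sigma+\varphi+\theta\omega$ has zero work. This gives (4), and (3) with $\varphi_*=\varphi-\theta_0\omega$. For small $\sigma$ we still have $b>0$ on $J'$, so $g\cdot\tau\ne0$ there. On the complementary arc, the strict inequality \eqref{eq:parabola} persists. This gives (5).
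\end{proof}

Take $\rho=\rho_\sigma$. By (4), there is a periodic function $\Psi>0$ with $\Psi'=g\cdot\tau$. Write points near $\Gamma$ as $x=\Gamma(s)+y$ with $y\perp\tau(s)$. For $k\in\R$ define
\[
\psi_k(x)=\Psi(s)+g(s)\cdot y+\tfrac k2|y|^2 .
\]
Then $\nabla\psi_k=g$ on $\Gamma$, so the motion is a periodic orbit for every $k$.

\begin{lemma}[The return map]\label{lem:orbit}
For suitable $\sigma$ and $k$ this orbit is nondegenerate. If $\Sp$ is fully damped somewhere, it is attracting for $k=1$ and small $\sigma$.
\end{lemma}
\begin{proof}
Let $P=I-\tau\tau^T$, so that $\nabla^2\psi_k=\nabla^2\psi_0+kP$ on $\Gamma$. The variational equations are $\dot\xi=\eta$ and
\begin{multline*}
M\dot\eta+(\partial_xM[\xi]+\partial_vM[\eta])a\\
+\partial_vf\,\eta+(\partial_xf+\nabla^2\psi_k)\xi=0 .
\end{multline*}
One solution is $(v,a)$. Write $(\xi,\eta)=\mu\,(v,a)+(y,z)$ with $y\perp\tau$. Differentiating $y\cdot\tau=0$ gives $\rho\dot\mu=\tau\cdot z+\rho\,\kappa\cdot y$. Hence
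\begin{align}
\dot y&=Pz-\rho(\kappa\cdot y)\tau,\label{eq:y}\\
M\dot z&=-ky-Az-L(y,z),\label{eq:z}
\end{align}
where
\begin{multline*}
L(y,z)=\dot\mu Ma+(\partial_xM[y]+\partial_vM[z])a\\
+(\partial_vf-A)z+(\partial_xf+\nabla^2\psi_0)y .
\end{multline*}
The period map of \eqref{eq:y}--\eqref{eq:z} is the linearized return map.

The linear map $L$ does not depend on $k$. It is bounded uniformly in $\sigma$, because $a=O(\rho)$, $\partial_vM=O(1/\rho)$, and $g$ is bounded in $C^2$ by polar smoothness and (3). On $J$ we have $a=\sigma^2\kappa$, and $g$ is $\sigma$ times a smooth function of $(s,\sigma)$. Also $\partial_xf$ and $\partial_vf-A$ are $O(\sigma)$ there. So $L$ has norm $O(\sigma)$ on $J$, and so does $\dot M$.

The orbit spends time $|J|/\sigma$ on $J$. By (3) and dominated convergence, the remaining time is
\begin{equation}\label{eq:time}
\int_{\Gamma\setminus J}\frac{ds}{\rho_\sigma}=o(1/\sigma).
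\end{equation}

\emph{The fully damped case.} Let $k=1$ and
\[
Q=z^TMz+|y|^2+2\varepsilon\,y^TMz .
\]
On $J$, since $y\cdot Pz=y\cdot z$,
\begin{multline*}
\dot Q=-2z^TAz-2\varepsilon|y|^2+2\varepsilon\big((Pz)^TMz-y^TAz\big)\\
+O(\sigma)(|y|^2+|z|^2).
\end{multline*}
Fix $\varepsilon>0$ small. For all small $\sigma$, the form $Q$ is uniformly equivalent to $|y|^2+|z|^2$, and $\dot Q\le-2cQ$ on $J$ with $c>0$ independent of $\sigma$. Off $J$ the coefficients are uniformly bounded. By \eqref{eq:time}, the period map has norm at most $C\exp(-c|J|/\sigma+o(1/\sigma))$, which tends to zero.

\emph{The general case.} Put $m=\tau^TM\tau$. By (2) and \eqref{eq:time},
\[
\Lambda:=\oint\frac{\partial_rw(s,\rho)}{\rho\,m}\,ds\ \ge\ \frac c\sigma-o(1/\sigma).
\]
Fix $\sigma$ with $\Lambda>0$. Suppose that \eqref{eq:y}--\eqref{eq:z} has nonzero periodic solutions for a sequence $k\to-\infty$. Normalize them by $\|y\|+\|z\|=1$, in $L^2$ over one period. The constants below do not depend on $k$.

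Write $z=\zeta\tau+\bar z$ with $\tau^TM\bar z=0$, so that $m\zeta=\tau^TMz$. Since $\tau\cdot y=0$, equation \eqref{eq:z} gives
\begin{equation}\label{eq:zeta}
\tfrac d{dt}(m\zeta)=\big(\tfrac d{dt}(M\tau)\big)\cdot z-\tau\cdot\big(Az+L(y,z)\big).
\end{equation}
Thus $\|\zeta\|$ and $\|\dot\zeta\|$ are bounded. Multiply \eqref{eq:z} by $y$ and integrate by parts:
\[
|k|\,\|y\|^2=-\int\dot y^TMz\,dt+O(\|y\|).
\]
By \eqref{eq:y}, $\dot y-\bar z$ is parallel to $\tau$. Therefore
\[
\dot y^TMz=\bar z^TM\bar z+\zeta\,\dot y^TM\tau .
\]
A second integration by parts shows that the last term has integral $O(\|y\|)$. We obtain
\[
|k|\,\|y\|^2+\int\bar z^TM\bar z\,dt\le C\|y\| ,
\]
so $y$ and $\bar z$ tend to zero in $L^2$. Along a subsequence, $\zeta$ converges uniformly to a periodic function of norm $1$. The limit solves \eqref{eq:zeta} with $y=0$ and $z=\zeta\tau$.

That equation is the tangential component of the linearization of \eqref{eq:forced} for motions that stay on $\Gamma$ and change their speed by $\zeta$. By \eqref{eq:tangent}, the tangential equation for speed $r(s)$ is $\frac d{ds}H(\Gamma,r\tau)+w(s,r)+\Psi'=0$. Its linearization at $r=\rho$ is
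\[
(\rho m\zeta)'+\partial_rw(s,\rho)\,\zeta=0 .
\]
One circuit multiplies $\rho m\zeta$ by $e^{-\Lambda}\ne1$, a contradiction. So the orbit is nondegenerate for all sufficiently negative $k$.
\end{proof}

\begin{lemma}[Extension to a single well]\label{lem:well}
Fix $\sigma$ and $k$. On some neighborhood of $\Gamma$, $\psi_k$ can be approximated in $C^2$ to any given accuracy by a polynomial of any sufficiently large even degree $d$ that lies in the interior of the set of single wells in $\Pol_d$.
\end{lemma}
\begin{proof}
\emph{A model well.} Use the coordinates $\Phi^{-1}$, in which $\nu$ is radial. By (1), there is a smooth positive function $q$ on $\R^n\setminus\{0\}$, homogeneous of degree $2$, that equals $\Psi$ on the curve. Choose $\varepsilon>0$ with $\varepsilon|x|^2\le q\le|x|^2/\varepsilon$. Using monotone radial cutoffs, interpolate from $\varepsilon|x|^2$ near $0$ to $q$ on a shell containing the curve, and then to $|x|^2/\varepsilon$. The radial derivative stays positive because the three functions are in increasing order.

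In the original coordinates this gives a smooth function $U$ with $U=\Psi$ and $\nu\cdot\nabla U>0$ on $\Gamma$. Its only critical point is a nondegenerate minimum at $\Phi(0)\in\X$, and $U=|x|^2/\varepsilon$ outside a compact set.

\emph{Gluing.} On $\Gamma$, both $\nabla U$ and $\nabla\psi_k$ have inner product $\Psi'$ with $\tau$. Where $\Psi'=0$, both have positive inner product with $\nu$, by (5). Hence, in a thin tube around $\Gamma$, all their convex combinations have norm at least some $2c>0$. In this tube $|\psi_k-U|\le C|y|$.

Choose a cutoff $\chi$ with values in $[0,1]$ that equals $1$ near $0$, vanishes before the edge of the tube, and satisfies $|t\chi'(t)|\le c/C$. This is possible because $\int_0dt/t$ diverges. The function
\[
V=U+\chi(|y|)(\psi_k-U)
\]
has $|\nabla V|\ge c$ in the tube. So $V$ has the same single critical point as $U$, and it equals $\psi_k$ near $\Gamma$.

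\emph{A polynomial.} Take $R$ so large that the tube lies in $|x|<R$ and $V=|x|^2/\varepsilon$ for $|x|\ge R$. Approximate $V$ in $C^2$ on $|x|\le3R$ by a polynomial $p$. If the error is small, $p$ has exactly one critical point in $|x|\le R$, a nondegenerate minimum in $\X$, and $x\cdot\nabla p>0$ for $R\le|x|\le3R$. For even $d>\deg p$ put
\[
\psi=p+\big(|x|/(2R)\big)^d .
\]
As $d\to\infty$, the added term tends to zero in $C^2$ on $|x|\le R$. Its radial derivative is positive, and for large $d$ it dominates that of $p$ on $|x|\ge3R$. Thus $\psi$ is a single well, and $x\cdot\nabla\psi\ge c'|x|^d$ on $|x|\ge R$ for some $c'>0$. This bound, with a smaller constant, and the unique nondegenerate critical point in $|x|\le R$ persist under small changes in $\Pol_d$.
\end{proof}

\section{Proof of Proposition~\ref{prop:spiral}}\label{app:spiral}

If $f(x_0,0)\neq0$, any potential with $\nabla\psi(x_0)=-f(x_0,0)$ has a constant trajectory at a noncritical point. So let $\Sp$ be unbiased, with $0\in\X$.

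Use coordinates $x=(R\cos\theta,R\sin\theta,z)$ with $z\in\R^{n-2}$. For small $R_0>0$ and large $\theta_0$, let $\Gamma(\theta)$ be the spiral
\[
R=R_0+1/\theta,\qquad z=0,\qquad\theta\ge\theta_0 .
\]
Traverse it with $\theta=\log t$. Then $v=e^{-\theta}\Gamma'$ and $a=e^{-2\theta}(\Gamma''-\Gamma')$. All derivatives of $\Gamma$ are bounded, and $|\Gamma'|\ge R_0$. Since $M$ and $f/r$ are polar smooth, $g=-(Ma+f)$ is $O(e^{-\theta})$ together with all its $\theta$-derivatives. The same is true of
\[
\Psi(\theta)=-\int_\theta^\infty g\cdot\Gamma'.
\]

For $R>R_0$ put $\zeta=1/(R-R_0)$. At most one determination $\theta$ of the polar angle satisfies $|\theta-\zeta|<1$. When it exists and exceeds $\theta_0$, set
\begin{multline*}
\psi(x)=\chi(\theta-\zeta)\,\chi(|z|^2/R_0^2)\,\chi_1(\theta)\\
\times\big[\Psi(\theta)+g(\theta)\cdot(x-\Gamma(\theta))\big].
\end{multline*}
Set $\psi=0$ elsewhere. Here $\chi$ is a smooth cutoff supported in $(-1,1)$ and equal to $1$ near $0$. The smooth function $\chi_1$ is $0$ for $\theta\le\theta_0+1$ and $1$ for $\theta\ge\theta_0+2$.

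As $R\downarrow R_0$, the derivatives of $\psi$ of order $j$ are $O(\zeta^{2j}e^{-\zeta})$. So $\psi$ is smooth, and its support is a compact subset of $\X$. For $\theta>\theta_0+2$, the identity $\Psi'=g\cdot\Gamma'$ gives $\nabla\psi(\Gamma(\theta))=g(\theta)$. The tail of the spiral is therefore a confined trajectory. It accumulates on the whole circle $R=R_0$, $z=0$, and does not converge.\hfill$\square$

\end{document}
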